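# The Slowest Learning Rate in Low-Rank Contextual Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank contextual RLHF describes heterogeneous preferences by a $d_x\times d_\phi$ matrix of rank $r$. Its known $N^{-1/2}$ sub-optimality bound assumes a positive definite design, which is far more than learning requires. We study the rates that are possible without this assumption. Every learnable problem is learned at a polynomial rate, and every rational exponent in $(0,1/2]$ occurs as an exact minimax exponent, already at rank one. Write the slowest rate in given dimensions as $N^{-1/(2D)}$. For $d_x\le d_\phi$ we prove

$$\Big\lfloor \frac{d_\phi}{7d_x}\Big\rfloor^{g}\le D\le\Big(\frac{33\,d_\phi}{d_x}\Big)^{g},\qquad g=2r\,(d_x-2r)_+ ,$$

and we determine $\log D$ up to absolute constants at every rank once $d_x\ge72$. In particular, one decision between two answers can be learnable and yet require a number of comparisons that is doubly exponential in $rd_x$. This happens even when the reward matrix is well conditioned and the reduced concentrability coefficient is at most $2$.

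***Keywords—*** Determinantal Varieties, Distribution Shift, Low-rankness, Minimax Lower Bounds, Offline Reinforcement Learning

## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise comparisons and then optimizes a policy against it. Annotators disagree in systematic ways, so Lee, Sun and Liu (2024) let the reward depend on an annotator context $x$. Their LoCo-RLHF model assigns the reward $x^\top\Theta\,\phi(s,a)$ to answer $a$ of query $s$, where $\Theta$ has rank $r$. From $N$ comparisons, their pessimistic policy attains sub-optimality

$$O\Big(C^*\sqrt{\frac{r(d_x+d_\phi)+\log(1/\delta)}{N}}\Big)\tag{1}$$

with probability $1-\delta$. Here $C^*$ measures coverage of the optimal policy within a reduced subspace.

Bound (1) assumes that the full design covariance $\Sigma$ is positive definite, a condition motivated there by identifiability. This needs at least $d_xd_\phi$ distinct comparisons, although the model has only about $r(d_x+d_\phi)$ parameters. It can also fail when queries are routed by expertise. If physicians rate medical answers and lawyers rate legal ones, some combinations of annotator and answer are never observed. Low rank may still determine the missing preferences.

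Three questions arise. The first concerns **learnability**: which designs allow vanishing sub-optimality? The second concerns the **rate**: does learnability imply the rate $N^{-1/2}$, as it does for homogeneous linear rewards? The third concerns **coverage**: does a small $C^*$ make a learnable problem easy?

In this paper, we answer all three.

1. **Learnability and exact rates.** A problem is learnable exactly when the data identify all value differences between policies. For a single decision, the minimax sub-optimality is then of order $N^{-\alpha}$ with $\alpha$ rational, and every rational $\alpha\in(0,1/2]$ occurs (Theorem 1 and Corollary 1).
2. **The slowest rate.** The slowest rate is $N^{-1/(2D)}$, with $D$ bounded as in the abstract (Theorem 2). For fixed $d_x$ and growing embedding dimension, $D$ has exact order $d_\phi^{\,g}$.
3. **Reduced coverage is not enough.** Rates as slow as $N^{-2^{-\Omega(rd_x)}}$ occur on well-conditioned matrices with $C^*\le2$ (Theorem 3).

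The analysis has three main difficulties. A slow rate comes from a long chain of multiplications, and these interfere when packed into one low-rank matrix. Each comparison measures $\Theta$ only against a rank-one matrix, so general linear constraints are unavailable. Finally, general effective Łojasiewicz inequalities are exponential in the number of variables, whereas $D$ is polynomial in $d_\phi$.

### 1.1 Related Work

- **Offline preference learning.** Zhu, Jordan and Jiao (2023), Zhan et al. (2024) and Zhong et al. (2024) bound sub-optimality by a coverage coefficient times $N^{-1/2}$. Li, Simchi-Levi and Sun (2026) obtain root-$N$ entrywise rates for low-rank comparison models. These results do not give the minimax rate when coverage coefficients are unbounded over the parameter set.

- **Extrapolation and singular models.** Xi, Yu and Chen (2024) give entry-specific bounds under non-uniform sampling. Simchowitz, Gupta and Zhang (2023) obtain slow polynomial upper bounds for bilinear extrapolation under gradual spectral decay. Our slow rates arise at exact finite rank. Non-standard exponents are also known for finite mixtures (Heinrich and Kahn, 2018). Reducing a minimax rate to a modulus of continuity is the method of Donoho and Liu (1991).

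- **Error bounds under rank constraints.** The closest result is that of Chen, Sun and Zhang (2025). For affine sets of $m\times n$ matrices of rank at most $k$, with $m\ge n$, they give a Hölder error bound with exponent $1/(4\cdot9^{n(m+n-k)-1})$ and leave its tightness open. For the linear functionals relevant here, we obtain a much smaller reciprocal exponent at low rank, and a matching lower bound. Bounding exponents by counting critical points is classical (D'Acunto and Kurdyka, 2005). Our count is of the kind studied as the Euclidean distance degree (Draisma et al., 2016).

- **Ingredients of the construction.** Chains of powers are standard extremal examples for the effective Nullstellensatz (Kollár, 1988) and for semidefinite error bounds (Sturm, 2000). Our shifted indexing is inspired by Strassen's (1987) degeneration of matrix multiplication. The doubling in Lemma 2 is a known device for reflexive operator spaces (Azoff, 1986).

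### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The block diagonal matrix with blocks $A,B$ is $A\oplus B$. Smaller matrices are padded with zeros to size $d_x\times d_\phi$. The *kernel* of a list of matrices is the orthogonal complement of its span. Unless called absolute, constants in $O(\cdot)$ and $\asymp$ may depend on the problem, but not on $N$ or $\Theta$.

## 2 Problem Formulation

### 2.1 Contextual Preference Model

The learner observes $N$ independent copies of $(x,s,a_0,a_1,y)$. The tuple $(x,s,a_0,a_1)$ has law $P$, and the label follows the Bradley–Terry–Luce model

$$\mathbb P(y=1\mid x,s,a_0,a_1)=\frac1{1+e^{-\langle Z,\Theta\rangle}},\qquad Z=x\,(\phi(s,a_1)-\phi(s,a_0))^\top .$$

The design covariance $\Sigma$ is the operator on matrices with $\|\Delta\|_\Sigma^2=\langle\Delta,\Sigma\Delta\rangle=\mathbb E\langle Z,\Delta\rangle^2$.

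### 2.2 Value of Policy

At deployment, $(x,s)\sim\rho$. A policy $\pi$ sees $(x,s)$ in the personalization problem, and only $s$ in the distribution shift problem. Our results cover both. Put

$$M_\pi=\mathbb E_\rho\, x\,\phi(s,\pi)^\top,\qquad \mathrm{SubOpt}_\Theta(\pi)=\max_{\pi'}\langle M_{\pi'}-M_\pi,\Theta\rangle .$$

Over $\mathcal M_r=\{\Theta:\operatorname{rank}\Theta\le r,\ \|\Theta\|_F\le1\}$, the minimax sub-optimality is

$$R_N=\inf_{\hat\pi}\ \sup_{\Theta\in\mathcal M_r}\mathbb E_\Theta\,\mathrm{SubOpt}_\Theta(\hat\pi).$$

The learner may randomize, and it knows $\phi$, $P$, $\rho$ and $r$. A problem is **learnable** if $R_N\to0$. Our object of study is

$$D=D(d_x,d_\phi,r)=\inf\{K\ge1:\ R_N=O(N^{-1/(2K)})\text{ for every learnable problem}\}.$$

**Remark 1 (Single-Decision Problems).** Any matrix $x\psi^\top$ with $\|x\|,\|\psi\|\le1$ is a valid comparison: take context $x$ and a query whose two answers have features $\pm\psi/2$. If $\rho$ is a point mass on such a pair, we speak of a *single-decision problem* with target $M=x\psi^\top\ne0$. The two types of policy then coincide, and the wrong answer costs $|\langle M,\Theta\rangle|$. All our examples have this form.

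## 3 Construction

The hard problems are built in two steps.

1. **A chain of powers.** We design linear equations that force one entry of a low-rank matrix to vanish, but only through a very high power of that entry.
2. **Realization by comparisons.** We impose these equations using rank-one measurements.

### 3.1 A Chain of Powers in One Matrix Product

A *pattern space* is a space of matrices defined by equations of two kinds: an entry is zero, or two entries are equal.

**Lemma 1 (Chain of Powers).** *Let $k,b,q\ge1$, and put $m=k+b$, $n=2k+qm$ and $K=(q+1)^{kb}$. There is a pattern space $\mathcal P$ of $m\times n$ matrices, given by linearly independent equations of which at most $k((q+1)b+1)$ equate two entries, with the following properties.*

*(a) If $X\in\mathcal P$ has rank at most $k$, then $X_{11}=0$.*

*(b) For each $t\in(0,1/2]$ there is a matrix $X(t)$ of rank $k$ with $X(t)_{11}=t/2$. It satisfies all the equations except that one entry required to be zero lies in $[0,t^K]$. Its nonzero singular values lie in $[1,1.1]$, and its column space is the range of a matrix $\binom{I_k}{A}$ of operator norm at most $1.1$.*

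### 3.2 Realization by Pairwise Comparisons

Our first realization uses two copies of the pattern and gives very simple designs.

**Lemma 2 (Doubling).** *Let $\mathcal P$ be a pattern space of $m\times n$ matrices given by independent equations, with $2m\le d_x$ and $2n\le d_\phi$. Write $i'=m+i$ for rows and $j'=n+j$ for columns. Let $\mathcal Z(\mathcal P)$ consist of*

1. *$e_ie_j^\top$ for each position outside the two diagonal $m\times n$ blocks;*
2. *$Z_{ij}=\frac12(e_i+e_{i'})(e_j-e_{j'})^\top$ for each $(i,j)\in[m]\times[n]$;*
3. *$e_ie_j^\top$ for each equation $X_{ij}=0$, and $\frac12(e_i+e_{u'})(e_j-e_{v'})^\top$ for each equation $X_{ij}=X_{uv}$.*

*This list has at most $d_xd_\phi$ members, and its kernel is $\{X\oplus X:X\in\mathcal P\}$.*

Doubling uses up half of the rank and half of the rows. To reach the sharp power $g$, we use extra columns instead. Call a finite list of rank-one $d_x\times d_\phi$ matrices **$K$-hard** if the following hold for some position $(i,j)$.

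- **(H1)** Every matrix of rank at most $2r$ in its kernel vanishes at $(i,j)$.
- **(H2)** There is a bounded family $\Delta(t)$, $t\in(0,1/2]$, of rank at most $2r$, with $\Delta(t)_{ij}=t/2$ and $\langle Z,\Delta(t)\rangle=O(t^K)$ for every $Z$ in the list.

**Lemma 3 (Auxiliary Columns).** *If $2r<d_x$, $q\ge1$ and $7(q+1)d_x\le d_\phi$, there is a $K$-hard list with $K=(q+1)^{2r(d_x-2r)}$.*

## 4 Theory

### 4.1 Assumptions

**Assumption 1 (Boundedness).** *The action set is finite, $\|x\|_2\le1$, and $\|\phi(s,a)\|_2\le1$.*

This is assumed throughout, and no condition is placed on $\Sigma$. We take $d_x\le d_\phi$, since transposing all matrices handles the other case. Recall that $g=2r(d_x-2r)_+$.

### 4.2 Main Results

The rates are governed by a regularized coverage function on the matrices of rank at most $2r$:

$$F_M(u)=\max_{\Delta\neq0,\ \operatorname{rank}\Delta\le2r}\ \frac{\langle M,\Delta\rangle^2}{\|\Delta\|_F^2+u\|\Delta\|_\Sigma^2}.$$

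**Theorem 1 (Learnability and Minimax Rate).** *Let $M_1,\dots,M_L$ be a basis of the span of the differences $M_\pi-M_{\pi'}$.*

*(a) The problem is learnable if and only if $\langle M_l,\Delta\rangle=0$ for all $l$ and all $\Delta\in\ker\Sigma$ of rank at most $2r$.*

*(b) The greedy policy for the maximum likelihood estimator over $\mathcal M_r$ has expected sub-optimality $O(\max_l F_{M_l}(N)^{1/2})$, uniformly over $\mathcal M_r$.*

*(c) For a single-decision problem with target $M$, we have $R_N\ge\frac3{16}F_M(N)^{1/2}$.*

**Lemma 4 (Exponent of the Coverage Function).** *If $M\ne0$, then $F_M(u)\asymp u^{-\beta}$ as $u\to\infty$, where $\beta\in[0,1]$ is rational with denominator at most $(33d_\phi/d_x)^g$.*

**Corollary 1 (The Set of Rates).** *Every learnable single-decision problem has $R_N\asymp N^{-\alpha}$ for a rational $\alpha\in(0,1/2]$. Every such $\alpha$ occurs with $r=1$, $d_x=4$ and a suitable $d_\phi$.*

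Our main theorem locates the slowest rate in given dimensions.

**Theorem 2 (The Slowest Rate).** *For all $r\ge1$ and $d_x\le d_\phi$,*

$$\Big\lfloor \frac{d_\phi}{7d_x}\Big\rfloor^{g}\le D\le\Big(\frac{33\,d_\phi}{d_x}\Big)^{g},$$

*where $0^0=1$. If $d_x\ge72$, then also $D\ge2^{cg}$ for an absolute constant $c>0$. In that case $\log D$ is within absolute constant factors of $g\log(2d_\phi/d_x)$.*

**Remark 2 (Where Slow Rates Cannot Occur).** Suppose $\ker\Sigma$ is spanned by matrices of rank at most $2r$. Learnability then gives $M_l\perp\ker\Sigma$, so $R_N=O(N^{-1/2})$. This covers homogeneous rewards, the one-hot contexts of Zhong et al. (2024), and contexts that are independent of the queries and answers. In each case the kernel is spanned by rank-one matrices. Slow rates therefore come from the generality that LoCo-RLHF adds, namely general contexts together with context-dependent queries.

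We now turn to the coefficient in (1). For $\Theta$ of rank $r$, let

$$\mathcal T(\Theta)=\{\Delta:\ v^\top\Delta w=0\text{ whenever }\Theta^\top v=0\text{ and }\Theta w=0\}.$$

This is the subspace kept by the rotation-truncation-vectorization of Lee, Sun and Liu when the singular subspaces are exact. Let $W$ be the compression of $\Sigma$ to $\mathcal T(\Theta)$. The population value of their coefficient at the true subspaces is

$$C^*(\Theta)=\sup\{\langle M_{\pi^*},\Delta\rangle:\ \Delta\in\mathcal T(\Theta),\ \|\Delta\|_\Sigma\le1\},$$

where $\pi^*$ is optimal for $\Theta$.

**Theorem 3 (Slow Learning under Good Reduced Coverage).** *Let $b,q\ge1$ satisfy $2(r+b)\le d_x$ and $4r+2q(r+b)\le d_\phi$, and put $K=(q+1)^{rb}$. There is a learnable single-decision problem, whose contexts and features have at most two nonzero coordinates, with the following property. For every $N\ge1$ and $\eta\in(0,1]$ there are $\Theta_+,\Theta_-,\Theta_0\in\mathcal M_r$ such that:*

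*(a) $\sigma_r(\Theta_\pm)\ge1/(3\sqrt r)$, $\ \sigma_1(\Theta_\pm)\le1.1\,\sigma_r(\Theta_\pm)$, and $\|\Theta_\pm-\Theta_0\|_F\le\eta$;*

*(b) at both $\Theta_+$ and $\Theta_-$, we have $C^*\le2/\eta$ and $\lambda_{\min}(W)\ge\eta^2/(20d_xd_\phi)$;*

*(c) every learner, even one given the initial estimate $\Theta_0$, satisfies*

$$\max_{\Theta\in\{\Theta_+,\Theta_-\}}\mathbb E_\Theta\,\mathrm{SubOpt}_\Theta(\hat\pi)\ge\frac{\eta}{32\sqrt r}\,N^{-1/(2K)} .$$

*If $r\le d_x/12$, one may take $q=1$ and $K=2^{r\lfloor d_x/4\rfloor}$.*

Take $\eta=1$. Then $C^*\le2$, and $\lambda_{\min}(W)$ is at least $1/20$ of its value under uniform sampling of all entries. Yet the sub-optimality remains a constant fraction of the reward scale $\sigma_1$ for all $N\le4^K$.

**Remark 3 (Consequence for Bound (1)).** Theorem 3 does not contradict (1), whose hidden constant may depend on $\lambda_{\min}(\Sigma)$. It shows that no algorithm can replace positive definiteness by learnability together with good reduced coverage.

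**Remark 4 (Consequence for Error Bounds).** In the proof of Lemma 1, delete the last block column and fix $h=1$. The resulting affine set contains exactly one matrix of rank at most $k$. There are also bounded rank-$k$ matrices at distance at least $t/2$ from that matrix, with residual at most $t^K$. With $q=1$ and $k=b=\lfloor d/4\rfloor$, this example fits in size $d\times d$. Hence the order $2^{-\Theta(d^2)}$ of the exponent of Chen, Sun and Zhang (2025) cannot be improved at this rank.

## 5 Numerical Illustration

The following values come from the theorems, not from simulation. Lee, Sun and Liu simulate with $(d_x,d_\phi,r)=(20,29,3)$. In these dimensions, Theorem 3 applies with $b=5$ and $q=1$. It gives a learnable problem with $C^*\le2$ whose minimax sub-optimality still exceeds $0.009$ at $N=10^{19000}$. With $d_\phi=4096$ instead, Theorem 2 gives $10^{122}<D<10^{322}$.

---

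# Supplementary Materials

Section S.1 lists the questions that remain open, and Section S.2 contains all proofs.

## S.1 Future Directions

The constants $1/7$ and $33$ in Theorem 2 do not match. The upper bound controls the exponent of $N$, while its leading constant depends on the design. We also make no claim that the estimator in Theorem 1(b) can be computed efficiently.

## S.2 Technical Proofs

We use two published results.

- **Bézout's inequality** (Heintz, 1983). The intersection of a complex affine variety of degree $\delta$ with the zero sets of polynomials of degrees at most $\delta_1,\dots,\delta_l\ge1$ has at most $\delta\prod_i\delta_i$ irreducible components.
- **Growth of semialgebraic functions** (see van den Dries and Miller, 1996). A positive semialgebraic function on $[1,\infty)$ is asymptotic to $cu^{-\beta}$ for some $c>0$ and $\beta\in\mathbb Q$.

### S.2.1 Proof of Lemma 1

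Identify $(i,l)\in[b]\times[k]$ with $\tau=(i-1)k+l\in[T]$, where $T=kb$. Introduce symbols $h$ and $z_{\tau,p}$ for $\tau\in[T]$ and $p\in[q]$. Set $z_{\tau,q+1}=z_{\tau+1,1}$ for $\tau<T$, and $z_{T,q+1}=0$. Let $\mathcal P$ consist of the matrices

$$X=\begin{pmatrix}hI_k&B_1&\cdots&B_q&Y\\ A&G_1&\cdots&G_q&G_0\end{pmatrix},$$

where $B_p$ and $G_p$ have $m$ columns for $p\in[q]$, and $Y$ and $G_0$ have $k$ columns. For $\tau=(i,l)$ and $p\in[q]$ we require

$$A_{il}=z_{\tau,1},\qquad (B_p)_{l,\,i+l}=z_{\tau,p},\qquad (G_p)_{i,\,i+l}=z_{\tau,p+1},\qquad (G_0)_{11}=h .$$

The other entries of each $B_p$ are zero. The other entries of $Y,G_0,\dots,G_q$ are free. Using one equality for each repeated occurrence of a symbol gives independent equations, of which $k+(q+1)T-1$ equate two entries.

Entry $(i,i+l)$ of the identity $G_p=AB_p$ reads

$$z_{\tau,p+1}=z_{\tau,1}\,z_{\tau,p}+\sum_{l'\ne l}z_{(i,l'),1}\;z_{(i+l-l',\,l'),p},\tag{S1}$$

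where the sum is over $l'\in[k]$ with $i+l-l'\in[b]$. Each term of the sum has one *late* factor, with index greater than $\tau$, and one *early* factor, with index less than $\tau$. The first factor is late if $l'>l$, and the second is late if $l'<l$. Different terms have different early factors.

*Part (a).* Suppose $X\in\mathcal P$ has rank at most $k$ and $h\ne0$. Rescale so that $h=1$. The first $k$ columns then span the column space, so $G_p=AB_p$ and $G_0=AY$.

We show by downward induction on $\tau$ that all $z_{\tau,p}$ vanish. If those of larger index vanish, the sum in (S1) is zero, so $z_{\tau,p}=z_{\tau,1}^p$ for $p\le q+1$. Since $z_{\tau,q+1}=0$, all of these vanish. Therefore $A=0$ and $G_0=0$, which contradicts $(G_0)_{11}=1$.

*Part (b).* Fix $z_{1,1}=t/2$, and treat $z_{T,q+1}$ as an unknown. Then (S1) is a fixed-point equation for the $qT$ unknowns $z_{\tau,p+1}$. Consider the box

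$$0\le z_{\tau,p}\le\tfrac12\,t^{\,p(q+1)^{\tau-1}},$$

which is consistent with $z_{\tau,q+1}=z_{\tau+1,1}$. Distinct variables have distinct positive integer exponents. On the box, their sum is therefore at most $1/2$, and the sum of their squares is at most $1/12$.

Put $\omega=t^{(p+1)(q+1)^{\tau-1}}$. The first term on the right of (S1) is at most $\omega/4$. Each late factor is at most $\frac12t^{(q+1)^\tau}\le\omega/2$, and the early factors sum to at most $1/2$. The right side thus lies in $[0,\omega/2]$, so the box is mapped into itself. Brouwer's theorem gives a solution, and it satisfies $z_{T,q+1}\le t^K/2$.

Form $A$ and $B_p$ from this solution, and set

$$X(t)=\binom{I_k}{A}\Big(\tfrac t2I_k,\ \tfrac t2B_1,\ \dots,\ \tfrac t2B_q,\ I_k\Big).$$

Here $h=t/2$ and $(G_0)_{11}=z_{1,1}=h$. By (S1), every equation holds except $(G_q)_{b,b+k}=0$, and that entry equals $\frac t2z_{T,q+1}\le t^K$. The $k\times k$ Gram matrices of both factors lie between $I$ and $\frac{13}{12}I$. This gives the remaining claims. ∎

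### S.2.2 Proofs of Lemmas 2 and 3

*Lemma 2.* The first group forces $\Delta=X\oplus X'$. The second then forces $X'=X$, and the third forces $X\in\mathcal P$. The groups have $d_xd_\phi-2mn$, $mn$ and at most $mn$ members, respectively. ∎

*Lemma 3.* Apply Lemma 1 with $k=2r$ and $b=d_x-2r$. Let $X$ denote the first $n=4r+qd_x$ columns of $\Delta$. Its zero equations are already rank-one constraints. Split its equalities into at most $2((q+1)b+1)$ groups of size $r$, repeating one if needed. Give each group three new columns $w^1,w^2,w^3$ of $\Delta$. The number of columns used is at most

$$4r+qd_x+6(q+1)(d_x-2r)+6\le7(q+1)d_x\le d_\phi .$$

Write the $j$-th equality of a group as $f_j^\top v_j=\bar f_j^\top\bar v_j$, where $f_j,\bar f_j$ are standard basis vectors and $v_j,\bar v_j$ are columns of $X$. With $\epsilon=1/(2\sqrt r)$, define

$$(\xi_j^1,u_j^1)=(e_{r+j}+\epsilon f_j,\ v_j),\quad(\xi_j^2,u_j^2)=(e_{r+j}-\epsilon\bar f_j,\ \bar v_j),\quad(\xi_j^3,u_j^3)=(e_{r+j},\ v_j+\bar v_j).$$

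For $j\in[r]$ and $\nu\in[3]$, impose

$$(\xi_j^\nu)^\top(w^\nu-u_j^\nu)=0,\qquad(e_j-\xi_j^\nu)^\top w^\nu=0,\qquad e_j^\top(w^1+w^2-w^3)=0.\tag{S2}$$

Each constraint has the form $x^\top\Delta\psi=0$ with fixed $x$ and $\psi$, so it is rank-one. The first two say that $e_j^\top w^\nu=(\xi_j^\nu)^\top w^\nu=(\xi_j^\nu)^\top u_j^\nu$. Given these, the third says that $\epsilon(f_j^\top v_j-\bar f_j^\top\bar v_j)=0$. Hence $X\in\mathcal P$ for every $\Delta$ in the kernel, and Lemma 1(a) gives (H1) at position $(1,1)$.

For (H2), take $X=X(t)$ and seek each $w^\nu$ in the form $\binom IA\gamma$ with $\gamma\in\mathbb R^{2r}$. The first two constraints prescribe bounded values for the $2r$ functionals $e_1,\dots,e_r,\xi_1^\nu,\dots,\xi_r^\nu$. The matrix of this linear system is $I+\epsilon E\binom IA$, where $\|E\|_F\le\sqrt r$. It is within $0.55$ of the identity in operator norm, so a solution exists and is bounded uniformly in $t$.

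Set the unused columns to zero. All columns of $\Delta(t)$ lie in the range of $\binom IA$, so its rank is at most $2r$. Since $X(t)$ satisfies every equality, all of (S2) holds. The only violated constraint is the zero equation in Lemma 1(b). ∎

### S.2.3 Proof of Theorem 1

*A two-point bound.* In a single-decision problem, suppose that $\langle M,\Theta_\pm\rangle=\pm\gamma$ with $\gamma>0$, and that $N\|\Theta_+-\Theta_-\|_\Sigma^2\le1$. Bernoulli laws with logits $u$ and $v$ have Kullback–Leibler divergence at most $(u-v)^2/8$. By Pinsker's inequality, the two data laws are within $1/4$ in total variation. The two error probabilities of any learner therefore sum to at least $3/4$, and

$$\max_\pm\mathbb E_{\Theta_\pm}\mathrm{SubOpt}_{\Theta_\pm}(\hat\pi)\ge3\gamma/8.\tag{S3}$$

*Part (c).* Take a maximizer $\Delta$ in $F_M(N)$, scaled so that $\|\Delta\|_F^2+N\|\Delta\|_\Sigma^2=1$ and $\langle M,\Delta\rangle=F_M(N)^{1/2}$. Write $\Delta=UV^\top$, where both factors have $2r$ columns, $\|U\|_{\rm op}\le1$ and $\|V\|_F\le1$.

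Let $\Pi_\theta$ be the orthogonal projection of $\mathbb R^{2r}$ onto the span of $\cos\theta\,e_j+\sin\theta\,e_{r+j}$, $j\in[r]$. Since $\Pi_0+\Pi_{\pi/2}=I$, the intermediate value theorem gives a $\theta$ with $\langle M,U\Pi_\theta V^\top\rangle=\frac12\langle M,\Delta\rangle$. Both $\Theta_+=U\Pi_\theta V^\top$ and $\Theta_-=U(\Pi_\theta-I)V^\top$ lie in $\mathcal M_r$, and their difference is $\Delta$. Now apply (S3).

*Part (b).* Let $\mathcal L$ be the average negative log-likelihood, $\hat\Sigma$ the empirical design covariance, and $\Delta=\hat\Theta-\Theta$. All logits on the segment from $\Theta$ to $\hat\Theta$ lie in $[-2,2]$, where the logistic function has derivative at least $1/10$. Thus

$$0\ge\mathcal L(\hat\Theta)-\mathcal L(\Theta)\ge\langle\nabla\mathcal L(\Theta),\Delta\rangle+\tfrac1{20}\|\Delta\|_{\hat\Sigma}^2 .$$

Almost surely every observed $Z$, and hence $\nabla\mathcal L(\Theta)$, lies in the range of $\Sigma$. The gradient is an average of independent, centered, bounded terms, so $\mathbb E\|\nabla\mathcal L(\Theta)\|_F^2=O(1/N)$.

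By Chebyshev's inequality on the range of $\Sigma$, we have $\hat\Sigma\succeq\Sigma/2$ with probability $1-O(1/N)$. On that event, $\|\Delta\|_\Sigma=O(\|\nabla\mathcal L(\Theta)\|_F)$. In every case $\|\Delta\|_F\le2$ and $\|\Delta\|_\Sigma\le4$. Therefore

$$\mathbb E\big[\|\Delta\|_F^2+N\|\Delta\|_\Sigma^2\big]=O(1)$$

uniformly over $\mathcal M_r$. Since $\operatorname{rank}\Delta\le2r$, this gives $\mathbb E|\langle M_l,\Delta\rangle|=O(F_{M_l}(N)^{1/2})$.

The greedy policy satisfies $\mathrm{SubOpt}_\Theta(\hat\pi)\le\langle M_{\hat\pi}-M_{\pi^*},\Delta\rangle$. The differences $M_\pi-M_{\pi'}$ have bounded coordinates in the basis $(M_l)$, so (b) follows.

*Part (a), sufficiency.* Normalize the maximizers in $F_{M_l}(N)$ as in part (c). Their limit points as $N\to\infty$ have rank at most $2r$ and lie in $\ker\Sigma$. The stated condition thus gives $F_{M_l}(N)\to0$, and (b) applies.

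*Part (a), necessity.* Suppose some $\Delta\in\ker\Sigma$ of rank at most $2r$ violates the condition. Put $\bar x=x$ for personalization and $\bar x=\mathbb E_\rho[x\mid s]$ for distribution shift. In both cases the value of $\pi$ is $\mathbb E\,\bar x^\top\Theta\,\phi(s,\pi)$, and an optimal policy maximizes the integrand pointwise. The support of $\zeta=(\bar x,(\phi(s,a))_a)$ must contain a point $\zeta_0=(x_0,(\phi_a)_a)$ at which $a\mapsto x_0^\top\Delta\phi_a$ is not constant.

Write $\Delta=UV^\top$ with $2r$ columns in each factor. After a change of basis in $\mathbb R^{2r}$, we may assume $U^\top x_0=e_1$. Let

$$\Pi=\begin{pmatrix}1/2&\epsilon\\ 1/(4\epsilon)&1/2\end{pmatrix}\oplus I_{r-1}\oplus0_{r-1},\qquad\Theta_+=U\Pi V^\top,\qquad\Theta_-=U(\Pi-I)V^\top .$$

Both $\Pi$ and $\Pi-I$ have rank $r$. Moreover, $x_0^\top\Theta_\pm=\pm\frac12x_0^\top\Delta+O(\epsilon)$. Fix $\epsilon>0$ so small that no action is optimal at $\zeta_0$ for both parameters, and rescale both by a common factor into $\mathcal M_r$.

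The minimum over actions of the sum of the two pointwise regrets is continuous in $\zeta$, nonnegative, and positive at $\zeta_0$. Its expectation is therefore some $c>0$, and $\mathrm{SubOpt}_{\Theta_+}(\pi)+\mathrm{SubOpt}_{\Theta_-}(\pi)\ge c$ for all $\pi$. The two parameters give the same data law, so $R_N\ge c/2$ for all $N$. ∎

### S.2.4 Proof of Lemma 4

Write $F=F_M$ and $H_u=I+u\Sigma$. The function $F$ is positive, semialgebraic and nonincreasing, and $F(u)\ge F(1)/u$ for $u\ge1$. Hence $F(u)\sim cu^{-\beta}$ for a rational $\beta\in[0,1]$.

If $2r\ge d_x$, then $F(u)=\langle M,H_u^{-1}M\rangle$ is a rational function and $\beta$ is an integer. Otherwise put $k=2r$ and $b=d_x-k$, so that $g=kb$.

*Step 1: $F(u)$ is a critical value.* By homogeneity,

$$F(u)=\max_{\operatorname{rank}\Delta\le k}\ \{2\langle M,\Delta\rangle-\langle\Delta,H_u\Delta\rangle\}.$$

After permuting rows, a maximizer has the form $\binom{I_k}AV$ with $A\in\mathbb R^{b\times k}$ and $V\in\mathbb R^{k\times d_\phi}$. Fix a permutation that works for an unbounded set $\mathcal U$ of values of $u$. For $u\in\mathcal U$, the number $F(u)$ is the maximum, and hence a critical value, of the resulting polynomial $f_u(A,V)$.

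When $k>b$ we pass to a dual polynomial with fewer variables. The orthogonal complement of $\{\binom IAV\}$ consists of the matrices $\binom{-A^\top}{I_b}V'$ with $V'\in\mathbb R^{b\times d_\phi}$. Quadratic duality gives $\max_Vf_u(A,V)=\min_{V'}\tilde f_u(A,V')$, where

$$\tilde f_u(A,V')=\Big\langle M-\tbinom{-A^\top}{I_b}V',\ H_u^{-1}\Big(M-\tbinom{-A^\top}{I_b}V'\Big)\Big\rangle .$$

The minimizer $V'(A)$ is unique and smooth in $A$. At a maximizing $A$, the chain rule shows that both partial gradients of $\tilde f_u$ vanish. Thus $F(u)$ is also a critical value of $\tilde f_u$. If $k>b$, we rename $(\tilde f_u,V')$ as $(f_u,V)$.

In both cases, $f_u$ has degree at most two in the $g$ variables $A$, and degree at most two in the $\nu=\min(k,b)\,d_\phi$ variables $V$. Its coefficients are rational in $u$, with poles only where $\det H_u=0$.

*Step 2: counting critical values.* Fix a complex $u$ with $\det H_u\ne0$. Embed $\mathbb C^g\times\mathbb C^\nu$ by all monomials of degree at most two in $A$ and at most one in $V$. The image is an affine chart of the Segre–Veronese variety of bidegree $(2,1)$, which has degree $2^g\binom{g+\nu}g$.

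In these coordinates, the $\nu$ equations $\partial_Vf_u=0$ have degree at most one, and the $g$ equations $\partial_Af_u=0$ have degree at most two. By Bézout's inequality, the number of irreducible components of the critical set is at most

$$D_0:=4^g\binom{g+\nu}g\le\big(4e(1+\nu/g)\big)^g\le(33\,d_\phi/d_x)^g .$$

Here we used $\nu/g=d_\phi/\max(k,b)\le2d_\phi/d_x$. A polynomial is constant on each irreducible component of its critical set. So $f_u$ has at most $D_0$ critical values.

*Step 3: the denominator.* Let $\Gamma\subset\mathbb C^2$ be the set of pairs $(u,w)$ such that $\det H_u\ne0$ and $w$ is a critical value of $f_u$. It is the projection of a constructible set, so it is constructible. Each vertical line meets it in at most $D_0$ points. Up to finitely many points, $\Gamma$ is therefore the zero set of a nonzero squarefree polynomial $Q(u,w)=\sum_jQ_j(u)w^j$. For generic $u$ this polynomial has $\deg_wQ$ distinct roots, so $\deg_wQ\le D_0$.

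For all large $u\in\mathcal U$ we have $\sum_jQ_j(u)F(u)^j=0$. Two nonzero terms must have the same order of growth. Hence $\deg Q_i-i\beta=\deg Q_j-j\beta$ for some $0\le i<j\le D_0$, and $(j-i)\beta$ is an integer. ∎

### S.2.5 Proof of Corollary 1

The first claim follows from Theorem 1 and Lemma 4. For the second, write $\alpha=p/(2q)$ with $1\le p\le q$ and $q\ge2$. Let $\mathcal P$ consist of the matrices

$$X=\begin{pmatrix}c_0&c_1&\cdots&c_{q-1}\\ c_1&c_2&\cdots&c_q\end{pmatrix}\qquad\text{with }c_q=0 .$$

Take $r=1$, $d_x=4$, $d_\phi=2q$, the uniform design on $\mathcal Z(\mathcal P)$, and $M=e_2e_p^\top$.

Setting $c_j=t^j$ for all $j\le q$ gives a rank-one matrix that violates only the equation $c_q=0$. Its double, with $t=N^{-1/(2q)}$, shows that $F_M(N)\ge cN^{-p/q}$.

Conversely, let $\Delta$ have rank at most two, with $\|\Delta\|_F\le1$ and $\|\Delta\|_\Sigma\le\epsilon=N^{-1/2}$. It lies within $O(\epsilon)$ of some $X\oplus X$ with $X\in\mathcal P$. Thus $\sigma_2(X)=\sigma_3(X\oplus X)=O(\epsilon)$. There is then a unit vector $(v_1,v_2)$ with $v_1c_{j-1}+v_2c_j=O(\epsilon)$ for all $j\in[q]$.

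If $|v_1|\ge|v_2|$, downward induction from $c_q=0$ gives $c_p=O(\epsilon)$. Otherwise $c_j=\theta^jc_0+O(\epsilon)$ with $\theta=-v_1/v_2$. Then $\theta^qc_0=O(\epsilon)$, and

$$|c_p|\le|\theta^qc_0|^{p/q}\,|c_0|^{1-p/q}+O(\epsilon)=O(\epsilon^{p/q}).$$

Hence $F_M(N)\asymp N^{-p/q}$, and Theorem 1 gives $R_N\asymp N^{-\alpha}$. ∎

### S.2.6 Proof of Theorem 2

*Upper bound.* For a learnable problem, the proof of Theorem 1(a) shows that every $F_{M_l}$ tends to zero. Its exponent $\beta$ is therefore positive, and Lemma 4 gives $\beta\ge(33d_\phi/d_x)^{-g}$. Now apply Theorem 1(b).

*A $K$-hard list gives $D\ge K$.* Normalize its members, sample them uniformly, and take $M=e_ie_j^\top$. By (H1) and Theorem 1(a), the problem is learnable. Substituting $\Delta(t)$ with $t=\frac12N^{-1/(2K)}$ gives $F_M(N)\ge cN^{-1/K}$. Theorem 1(c) then gives $R_N\ge c'N^{-1/(2K)}$.

*First lower bound.* Apply Lemma 3 with $q+1=\lfloor d_\phi/(7d_x)\rfloor$. If this number is below two, or if $g=0$, the bound is trivial because $D\ge1$.

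*Second lower bound.* Let $d_x\ge72$ and $g>0$. If $r\le d_x/12$, apply Lemmas 1 and 2 with $k=r$, $b=\lfloor d_x/4\rfloor$ and $q=1$. Since $\operatorname{rank}(X\oplus X)=2\operatorname{rank}X$, the list is $2^{rb}$-hard, and $rb\ge cg$.

If $r>d_x/12$, apply Lemma 1 with

$$q=1,\qquad k=\lfloor(r-1)/5\rfloor\ge1,\qquad b=\min\{k,\lceil(d_x-2r)/2\rceil\}.$$

Put $h=X_{11}$ and $j=2r-1-8k-2b\ge1$, and consider

$$\tilde X=\begin{pmatrix}0&X\\ X^\top&hI_{3k+b}\end{pmatrix},\qquad\Delta=\tilde X\oplus\tilde X\oplus hI_j .$$

Before padding, $\Delta$ is square of order $2r-1+2b\le d_x$.

As $X$ ranges over $\mathcal P$, the matrices $\tilde X$ form a pattern space. Take its list from Lemma 2, and let $(l,l)$ be a position of $\tilde X$ that holds $h$. For each diagonal position $(i,i)$ of the block $hI_j$, replace $e_ie_i^\top$ in the list by $(e_l+e_i)(e_l-e_i)^\top$. The kernel of the new list is exactly the set of these matrices $\Delta$.

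For $h\neq0$, the Schur complement of $hI_{3k+b}$ in $\tilde X$ is $-XX^\top/h$. It has the same rank as $X$, because $X$ is real. Hence

$$\operatorname{rank}\Delta=2r-1+2(\operatorname{rank}X-k),$$

which is at most $2r$ exactly when $\operatorname{rank}X\le k$. By Lemma 1, the list is $2^{kb}$-hard at position $(l,l)$. Since $r>d_x/12$, both $k/r$ and $b/(d_x-2r)$ are bounded below by absolute constants, so $kb\ge cg$.

For the last assertion, use the first lower bound when $d_\phi\ge14d_x$ and the second otherwise. ∎

### S.2.7 Proof of Theorem 3

Take $\mathcal P$ from Lemma 1 with $k=r$, and let $M=e_1e_1^\top$. Let the design put mass $1/4$ on each of $Z_{11}$, $e_1e_{1'}^\top$ and $e_{1'}e_1^\top$, and spread the remaining $1/4$ uniformly over $\mathcal Z(\mathcal P)$. Every member of the list has mass at least $1/(4d_xd_\phi)$.

A matrix of rank at most $2r$ in $\ker\Sigma$ equals $X\oplus X$ with $X\in\mathcal P$ of rank at most $r$. Lemma 1(a) and Theorem 1(a) show that the problem is learnable.

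Given $N$ and $\eta$, let $t=\frac12N^{-1/(2K)}$, $X=X(t)$ and $\kappa=1/(3\sqrt r)$. Define

$$\Theta_\pm=\kappa\begin{pmatrix}\pm\eta X&X\\ \eta^2X&\pm\eta X\end{pmatrix},\qquad\Theta_0=\kappa\begin{pmatrix}0&X\\0&0\end{pmatrix}.$$

*Part (a).* The matrix $\Theta_\pm$ is $\kappa$ times the Kronecker product of $(1,\pm\eta)^\top(\pm\eta,1)$ with $X$. It has rank $r$ and nonzero singular values $\kappa(1+\eta^2)\sigma_i(X)$. This gives the singular value bounds and $\|\Theta_\pm\|_F\le2.2/3$. Also, $\|\Theta_\pm-\Theta_0\|_F\le\sqrt3\,\eta\kappa\|X\|_F\le\eta$.

*Part (b).* For $(i,j)\in[m]\times[n]$, the vectors $v=\eta e_i\mp e_{i'}$ and $w=e_j\mp\eta e_{j'}$ satisfy $\Theta_\pm^\top v=0$ and $\Theta_\pm w=0$. For $\Delta\in\mathcal T(\Theta_\pm)$, the identity $v^\top\Delta w=0$ and the definition of $Z_{ij}$ give

$$\Delta_{ij}+\Delta_{i'j'}=\pm\big(\eta\Delta_{ij'}+\eta^{-1}\Delta_{i'j}\big),\qquad\Delta_{ij}-\Delta_{i'j'}=2\langle Z_{ij},\Delta\rangle+\Delta_{ij'}-\Delta_{i'j}.$$

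Let $S_{ij}=\langle Z_{ij},\Delta\rangle^2+\Delta_{ij'}^2+\Delta_{i'j}^2$. By the Cauchy–Schwarz inequality,

$$\Delta_{ij}^2+\Delta_{i'j'}^2\le\tfrac12(2\eta^{-2}+6)\,S_{ij}\le4\eta^{-2}S_{ij}.\tag{S4}$$

Since $S_{11}\le4\|\Delta\|_\Sigma^2$, we get $|\Delta_{11}|\le4\|\Delta\|_\Sigma/\eta$. As $M_{\pi^*}=\pm M/2$, it follows that $C^*\le2/\eta$.

Different pairs $(i,j)$ involve different members of the list. Summing (S4), and adding the directly measured entries outside the diagonal blocks, gives

$$\|\Delta\|_F^2\le5\eta^{-2}\sum_{Z\in\mathcal Z(\mathcal P)}\langle Z,\Delta\rangle^2\le20\,\eta^{-2}d_xd_\phi\,\|\Delta\|_\Sigma^2 .$$

This is the bound on $\lambda_{\min}(W)$.

*Part (c).* We have $\Theta_+-\Theta_-=2\kappa\eta\,(X\oplus X)$. By Lemma 1(b), at most one member of the list has a nonzero inner product with this difference, and

$$\|\Theta_+-\Theta_-\|_\Sigma\le2\kappa\eta\,t^K\le N^{-1/2}.$$

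On the other hand,

$$\langle M,\Theta_\pm\rangle=\pm\frac{\kappa\eta t}2=\pm\frac{\eta}{12\sqrt r}\,N^{-1/(2K)} .$$

The matrix $\Theta_0$ is the same under both hypotheses, so (S3) applies and gives the claim. ∎
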